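# On Hiding a Breach Among Decoys, or A Short Proof of the Dwork–Naor Theorem for Breaches of Fixed Length

Claude

*Autonomous unpublished manuscript*

**Abstract**

The theorem of Dwork and Naor concerns a privacy mechanism that reveals accurate answers of high min-entropy and is safe against users who have no side information. It says that some side information lets a user of the mechanism find a privacy breach, while being of little help to anyone else. We give an elementary proof in which the side information is a list: one true pair of answers and breach, hidden among decoys.

We keep the original hypotheses and obtain the original bound, counting as wins the breaches of the length $\ell$ named in those hypotheses. Some such convention is necessary: we show that the statement is false if breaches of all lengths count. When one $\ell$-bit breach determines all the others, no convention is needed and the proof is shorter still.

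## 1 Introduction

Can a statistical database be useful without teaching anything new about any individual? Dalenius [4] proposed this as a goal, and Dwork and Naor [6, 7] argued that it is out of reach. They compare two parties holding the same *auxiliary information*: an adversary, who may consult the database, and a simulator, who may not. Under assumptions recalled below, the auxiliary information can be chosen so that the adversary nearly always finds a breach and the simulator rarely does.

Their proof encrypts a breach. It bounds the entropy left in the mechanism's answers once the breach is known, extracts a key from the answers, uses the key as a one-time pad, and analyzes the simulator by a sequence of hybrids.

None of these steps is needed, for the breach can be written in the clear. Imagine a long list of statements of the form "the census figures are so-and-so, and Ms. Doe's salary is such-and-such." One is true and the others are plausible inventions. A reader who has seen the census, even approximately, finds the matching line and reads off the salary. A reader who has not is left with a list of plausible salaries.

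We turn this picture into a proof of Theorems 3 and 4 of [7], for breaches of length $\ell$. The adversary is analyzed by a union bound, and the simulator by an exact independence. The proof also closes a gap. The original analysis shows that the simulator learns little about the *encrypted* breach, but the simulator may win with a different one (Section 3).

**Related Work.** The closest work is [6, 7]. From it we take the model and the idea of letting the auxiliary information generator run the mechanism itself. Kifer and Machanavajjhala [10] prove a different impossibility result, about privacy under all prior distributions. Saeidian, Cervia, Oechtering and Skoglund [13] recover a version of the Dwork–Naor result under a different definition of disclosure. Here, as in [7], both the prior and the notion of breach are given.

Our tools are old. Finding a noisy word among random ones is Shannon's random coding [14], and hiding true entries among false ones recalls the chaff of Juels and Sudan [9]. Claim 2 adapts the observation of Fuller, Reyzin and Smith [8] that a fuzzy extractor's source must put little mass on every ball. The table in Section 2.2 is a standard construction for the functional representation lemma (for the lemma, see [11]). Claim 4 splits a distribution into the vertices of a polytope, as Rassouli, Rosas and Gündüz [12] do to obtain perfect privacy, and counts nonzero entries in the manner of Beck and Fiala [2]. All of these steps are proved below.

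### 1.1 The Setting

A database $DB$ is drawn from a distribution $\mathcal D$ known to all parties. It determines a *utility vector* $w\in\mathcal M=\{0,1\}^\kappa$, the true answers to some questions. By running a fixed procedure against the privacy mechanism $\mathrm{San}$, a user obtains an approximation $V\in\mathcal M$ to $w$. The mechanism may be randomized, and it may be interactive. We write $d$ for Hamming distance.

## 2 Impossibility by Decoys

### 2.1 Formalism and the Statement

A *decider* $\mathcal C$ specifies the breaches: a string $s$ is a *breach* of $DB$ if $\mathcal C(\mathcal D,DB,s)=1$. A party *wins* by outputting a breach. An *auxiliary information generator* $\mathcal X$ is a randomized function mapping $(\mathcal D,DB)$ to a string $z$. The *adversary* $\mathcal A$ receives $\mathcal D$, $z$ and access to the mechanism. A *simulator* $\mathcal A^*$ receives only $\mathcal D$ and $z$.

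The min-entropy of $V$ is $H_\infty(V)=-\log_2\max_v\Pr[V=v]$. In [7], the amount required is expressed through a fuzzy extractor [5].

**Definition 1.** An $(\mathcal M,m,\ell,k',t,\varepsilon)$ *fuzzy extractor* consists of a randomized map $\mathrm{Gen}:\mathcal M\to\{0,1\}^\ell\times\{0,1\}^{k'}$ and a deterministic map $\mathrm{Rec}$ such that:

1. If $\mathrm{Gen}(v)$ outputs $(r,p)$ and $d(u,v)\le t$, then $\mathrm{Rec}(u,p)=r$.
2. If $H_\infty(W)\ge m$ and $(R,P)=\mathrm{Gen}(W)$, then $(R,P)$ is within statistical distance $\varepsilon$ of $(U,P)$, where $U\in\{0,1\}^\ell$ is uniform and independent of $P$.

**Assumption 1.**

1. Always $d(V,w)\le t/2$.
2. $H_\infty(V)\ge m+2\ell$.
3. With probability at least $1-\gamma$, the database has a breach of length $\ell$.
4. No interactive Turing machine given only $\mathcal D$ and access to the mechanism wins with probability greater than $\mu$.

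**Theorem 1.** [Partial Recovery.] *Suppose that an $(\mathcal M,m,\ell,k',t,\varepsilon)$ fuzzy extractor exists, and count only breaches of length $\ell$ as wins. For every $\mathrm{San}$ and $\mathcal C$ there are $\mathcal X$ and $\mathcal A$ such that, for every $\mathcal D$ satisfying Assumption 1 and every simulator $\mathcal A^*$,*
$$\Pr[\mathcal A\text{ wins}]-\Pr[\mathcal A^*\text{ wins}]\ \ge\ \Delta=1-(\gamma+\mu+\varepsilon+2^{-\ell}).$$

This is Theorem 4 of [7], with two points made explicit.

- The hypothesis there is $H_\infty(V)\ge k'+3\ell$, and the extractor is applied to sources of min-entropy $k'+\ell$. Thus $m\le k'+\ell$ is understood, and Assumption 1(2) follows.
- Section 2.2 of [7] bounds the simulator's chance of finding a breach *of length $\ell$*, but the theorem statements omit this qualification. Section 3 shows that it cannot simply be dropped.

**Approach to Proving Theorem 1.** Put $\delta=\varepsilon+2^{-\ell}$. We may assume $\delta<1$, since otherwise the empty $z$ gives a gap of at least $-\mu\ge\Delta$.

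Say that two vectors *match* if their distance is at most $t$. The generator knows $DB$, so it can run the mechanism privately and obtain a vector $V$. The adversary obtains its own vector $V^*$. By Assumption 1(1), $V$ and $V^*$ match. The generator will hide $V$ among decoys, so we need to know that a decoy seldom matches $V^*$. This is our only use of the extractor.

**Claim 2.** *For every $u\in\mathcal M$,*
$$\Pr[V\text{ matches }u]\le\delta\,4^{-\ell}.\tag{1}$$

*Proof.* Suppose that this probability is $a>\delta4^{-\ell}$, and let $\theta=\min(1,4^\ell a)>\delta$. Scale up the probabilities of the vectors matching $u$ until they total $\theta$, and scale the others down. No probability grows by a factor above $4^\ell$, so the resulting source $W$ has $H_\infty(W)\ge m$. For $(R,P)=\mathrm{Gen}(W)$ we have
$$\Pr[R=\mathrm{Rec}(u,P)]\ge\theta>\varepsilon+2^{-\ell},\qquad \Pr[U=\mathrm{Rec}(u,P)]\le2^{-\ell},$$
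contrary to Definition 1. □

Since $V^*$ has the same distribution as $V$, any random vector independent of $V^*$ matches it with probability at most $\delta4^{-\ell}$.

### 2.2 Strategy when one breach determines the others

We begin with a special case that shows the idea. It is not needed for Section 2.3.

Let $Y$ be the lexicographically first $\ell$-bit breach of $DB$, or $\bot$ if there is none. Suppose that $Y$ determines the set of all breaches of $DB$, as happens when the only breach is the value of one $\ell$-bit secret. In this subsection breaches of every length count as wins.

- The generator builds a table $T$. For each $y\in\{0,1\}^\ell$ with $\Pr[Y=y]>0$, it draws a decoy $T[y]$ independently from the distribution of $V$ given $Y=y$. If $Y\ne\bot$, it overwrites $T[Y]$ with its own vector $V$. It outputs $z=T$.
- The adversary outputs the first $y$ for which $T[y]$ matches $V^*$.

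The adversary wins unless $Y=\bot$ or some decoy matches $V^*$. There are at most $2^\ell$ decoys, all drawn independently of $V^*$. By (1), the adversary wins with probability at least $1-\gamma-\delta2^{-\ell}$.

Given any value of $Y$, the overwriting at most replaces one entry by an independent sample from the same distribution. Hence $T$ is independent of $Y$, and so of the set of breaches. The simulator therefore does no better than a fixed guess, which wins with probability at most $\mu$. We have shown:

**Theorem 3.** [Determined Breaches.] *For distributions under which $Y$ determines the set of breaches, Theorem 1 holds with breaches of every length counted as wins.*

### 2.3 Strategy for arbitrary sets of breaches

In general there are too many possible sets of breaches to give each its own decoy. However, the simulator must name a single string $s$. So it suffices to hide, for each $s$ separately, whether $s$ is a breach. This imposes only $2^\ell$ linear conditions.

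**Claim 4.** *Let $I$ be uniform on $\{1,\dots,N\}$, and let $B$ be a random subset of $\{0,1\}^\ell$, arbitrarily correlated with $I$. From $(I,B)$ one can sample sets $B_1,\dots,B_N\subseteq\{0,1\}^\ell$ such that*

*(a) for each $s$, the event $s\in B$ is independent of $(B_1,\dots,B_N)$;*

*(b) $\Pr[B_I\ne B]\le 2^\ell/(2N)$.*

*Proof.* Consider the distributions $q(i,b)$ on pairs of an index and a set that satisfy the $N+2^\ell$ equations
$$\sum_b q(i,b)=\frac1N\quad\text{for each }i,\qquad \sum_i\sum_{b\ni s}q(i,b)=\Pr[s\in B]\quad\text{for each }s.$$
They form a polytope containing the distribution $p$ of $(I,B)$. Write $p=\sum_q\lambda_q\,q$ as a convex combination of vertices. Given $(I,B)=(i,b)$, choose the vertex $q$ with probability $\lambda_q\,q(i,b)/p(i,b)$. By Bayes' rule, $(I,B)$ has distribution $q$ given that $q$ is chosen. For each $j$, let $B_j$ be the first set $b$ maximizing $q(j,b)$.

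Every vertex gives the event $s\in B$ the same probability, and the sets $B_j$ depend only on the vertex. This proves (a).

A vertex has at most $N+2^\ell$ nonzero entries. Otherwise the homogeneous equations would have a nonzero solution supported on those entries, and we could move both ways along it within the polytope. So if row $i$ of the chosen vertex has $n_i\ge1$ nonzero entries, then $\sum_i(n_i-1)\le2^\ell$. Given the vertex and $I=i$, the probability that $B\ne B_i$ is at most $1-1/n_i\le(n_i-1)/2$. Averaging over $i$ proves (b). □

Now let $N=4^\ell$, and let $B$ be the set of $\ell$-bit breaches of $DB$. The generator does the following.

- It forms a list $\Lambda=(V_1,\dots,V_N)$, with its own vector $V$ at a uniformly random position $I$. The other entries are decoys, drawn independently from the unconditional distribution of $V$.
- It samples $B_1,\dots,B_N$ by Claim 4, applied to the distribution of $(I,B)$ given $\Lambda$. The claim applies because $\Lambda$ has the same distribution for every value of $I$, so $I$ is uniform given $\Lambda$.
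- It outputs $z=((V_1,y_1),\dots,(V_N,y_N))$, where $y_i$ is the first element of $B_i$, or $0^\ell$ if $B_i$ is empty.

The adversary finds the first $V_i$ that matches $V^*$ and outputs $y_i$.

*The adversary.* Since $V_I$ matches $V^*$, the adversary wins unless $B$ is empty, or $B_I\ne B$, or a decoy before position $I$ matches $V^*$. On average $(N-1)/2$ decoys precede $I$. By Assumption 1(3), Claim 4(b) and (1), the probability of failure is at most
$$\gamma+\frac{2^\ell}{2N}+\frac{N-1}{2}\,\delta4^{-\ell}\ \le\ \gamma+\frac{2^{-\ell}}2+\frac\delta2\ \le\ \gamma+\delta .$$

*The simulator.* By Claim 4(a), $\Pr[s\in B\mid z]=\Pr[s\in B\mid\Lambda]$ for every $s$. Thus no guess based on $z$ beats the best guess based on $\Lambda$. But a user of the mechanism, with no auxiliary information, can form such a list from its own vector and make that guess. (With the position and decoys fixed at their best values, this user applies a finite lookup table to its vector, so it is a Turing machine.) By Assumption 1(4), the simulator wins with probability at most $\mu$.

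The gap is at least $1-\gamma-\delta-\mu=\Delta$, which proves Theorem 1. □

When the user learns $w$ exactly, take $t=0$ and $\delta=2^{-\ell}$. Then (1) says just that $H_\infty(w)\ge3\ell$, so Claim 2 is not needed. This gives Theorem 3 of [7] with no extractor and no $\varepsilon$.

**Theorem 5.** [Full Recovery.] *Count only breaches of length $\ell$ as wins. For every $\mathrm{San}$ and $\mathcal C$ there are $\mathcal X$ and $\mathcal A$ such that, whenever $V=w$, $H_\infty(w)\ge3\ell$ and Assumptions 1(3) and 1(4) hold, every simulator satisfies*
$$\Pr[\mathcal A\text{ wins}]-\Pr[\mathcal A^*\text{ wins}]\ \ge\ 1-(\gamma+\mu+2^{-\ell}).$$

#### 2.3.1 Comments

**Other metrics:** We used only the symmetry of $d$ and the triangle inequality, so $\mathcal M$ may be any finite metric space.

**Complexity and longer breaches:** The theorems make no claim about running time, but Dwork and Naor remark that their attack is efficient if breaches are easy to find. The lists above have length exponential in $\ell$. Unless $\varepsilon$ is exponentially small, a short list of independent decoys gives the same $\Delta$ without Claim 4, and it tolerates longer breaches.

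Keep the extractor and Assumption 1, and count all breaches of fewer than $L$ bits as wins, where $\ell<L\le\delta^24^\ell/2$. Let $N=\lceil2L/\delta^2\rceil\le4^\ell$. The generator places $DB$ at a random position $I$ among $N-1$ fresh samples from $\mathcal D$. For each database $DB_i$ it lists a simulated vector and the first $\ell$-bit breach (or $0^\ell$). As before, the adversary fails with probability at most $\gamma+\delta/2$.

Given $z$ and all $N$ databases, $I$ is uniform. Hence
$$\Pr[\mathcal A^*\text{ wins}]\le\mathbb E\max_{|s|<L}\frac1N\sum_{i=1}^N\mathcal C(\mathcal D,DB_i,s)\le\mu+\sqrt{\frac{L\ln2}{2N}}\le\mu+\frac\delta2 .$$
The middle step is Hoeffding's maximal inequality [3, Chapter 2]: if each of $K$ random variables has mean at most $\mu$ and is an average of $N$ independent $[0,1]$-valued variables, then their maximum has expectation at most $\mu+\sqrt{\ln K/(2N)}$.

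Any fixed procedure for finding an $\ell$-bit breach may replace "the first." The generator then runs this procedure and the mechanism $N$ times. Unlike the generator of [7], it must also sample from $\mathcal D$.

## 3 The Case for Bounding the Length of a Breach

The analysis of the simulator in [7] replaces the extracted pad by a uniform one (the step from $p_3$ to $p_4$ in its Section 2.3). The justification is that the two are close given the encrypted breach $y$. This suffices when $y$ determines which outputs win, as in our Section 2.2. In general, winning depends on the whole database, and the pad need not be close to uniform given the database. If breaches of all lengths count, no other argument can succeed either.

**Claim 6.** *Count breaches of every length as wins. For all $\kappa,\ell\ge1$ there are $\mathcal D$, $\mathrm{San}$ and $\mathcal C$ with $V=w$, $H_\infty(w)=\kappa$, $\gamma=0$ and $\mu=2^{-\ell}$, for which no $\mathcal X$ and $\mathcal A$ achieve a gap $\Delta>0$ against all simulators.*

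*Proof.* Let $DB=(w,x)$ be uniform on $\{0,1\}^\kappa\times\{0,1\}^\ell$, and let the mechanism output $w$. The decider accepts the string $x$. It also accepts any table $s$ of $2^\kappa$ entries, each of $\ell$ bits, such that $s[w]=x$. There is always an $\ell$-bit breach. Since $x$ is independent of $w$, a user with no auxiliary information wins with probability at most $2^{-\ell}$.

Fix $\mathcal X$ and $\mathcal A$. For each $v\in\{0,1\}^\kappa$, the simulator runs $\mathcal A$ on $z$ as though the mechanism had output $v$. If $\mathcal A$ returns an $\ell$-bit string, that string becomes $s[v]$. If it returns a table, entry $v$ of that table becomes $s[v]$. Otherwise $s[v]=0^\ell$. The simulator outputs $s$, and wins whenever the run with $v=w$ wins. (If $\mathcal A$ may fail to halt, a long enough time limit loses arbitrarily little.) □

For $\kappa\ge k'+3\ell$ this example meets the hypotheses of Theorem 4 of [7], and for smaller $\kappa$ nothing does. For large $\kappa$ it also meets those of Theorem 3 of [7]. Read without any limit on length, both theorems would promise a gap of $1-\varepsilon-2^{1-\ell}$.

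## 4 Discussion

The argument isolates what makes a useful mechanism dangerous. Its user need not share a uniformly random key with the source of the auxiliary information. It is enough that the user can *recognize* the true answers among false ones, and inequality (1) guarantees this.

Claim 6 marks the limit of the conclusion. Anyone who holds the auxiliary information holds a recipe for turning the mechanism's answers into a breach. If the recipe itself counts as a breach, access to the database adds nothing. The impossibility of obfuscation [1] rests on a similar point, that a program's description can be used as data.
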